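# One Construction for ε-Semantics and Super-Polynomial Semantics in First-Order Conditional Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given that first-order conditional logic, over a countable vocabulary, has the same valid formulas whether $\varphi\to\psi$ means that $\Pr(\psi\mid\varphi)$ tends to 1 or that it does so super-polynomially. The proof builds one probability sequence that serves for both semantics. The same construction gives completeness, for the full language and for its universal fragment, of corrected versions of the two axiom systems of Halpern (2008). Examples show that both systems need correction.

## 1 Introduction

A cryptographic guarantee usually says that an attack succeeds with negligible probability, that is, with a probability that is eventually below every inverse polynomial in the security parameter. Halpern (2008) proposed expressing such guarantees in conditional logic. In *ε-semantics* (Adams 1975; Goldszmidt, Morris, and Pearl 1993), $\varphi\to\psi$ holds for a sequence of measures if $\Pr_n(\neg\psi\mid\varphi)$ tends to 0. Halpern's *super-polynomial semantics* asks that this quantity be negligible. (Antoine and Baelde (2025) study propositional logics with a similar motivation.)

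Halpern's main result is that the stronger requirement does not change the logic. It is expressed in his Theorems 3.1, 3.2, and 3.5, which I call H3.1, H3.2, and H3.5. The first converts an ε-model with a countable domain into a super-polynomial model. The second says that validity under either semantics coincides with provability in a system $\mathrm{AX}_C^\Lambda$. The third says the same of entailment among universally quantified conditionals and first-order formulas, for a system $\mathbf P_\Lambda^+$.

His argument has several layers. It starts from the completeness theorem of Friedman, Halpern, and Koller (2000), which passes through plausibility measures to obtain a probability sequence. It then extracts a rapidly converging subsequence. For the fragment, it makes a separate reduction to the completeness theorem for the *KLM properties* (Kraus, Lehmann, and Magidor 1990).

I replace these layers by one elementary lemma. Given a relation with the KLM properties, list the atoms of a finite algebra greedily and give the $i$th atom weight $2^{-ni}$. True conditionals then have exponentially small error, while false ones have error at least $1/2$ infinitely often. No rate of convergence has to be improved afterwards, and the two semantics are treated together. Only textbook facts about first-order logic (Enderton 1972) are assumed. The results are as follows.

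- H3.1, and the equivalence of the two semantics asserted in H3.2 and H3.5, hold as stated. They follow from the lemma without any axiom system (Theorem 3.3 and Corollary 3.4).
- The claims about provability are false as printed: $\mathrm{AX}_C^\Lambda$ is sound but incomplete, and $\mathbf P_\Lambda^+$ is unsound (Examples 3.5 and 3.7). I add one axiom scheme to the first system. In the second, I restrict one rule and add a consistency rule, weakening, and cut. Both corrected systems are sound and complete for both semantics (Theorems 3.6 and 3.8).

These corrections concern the 2008 text. The journal version (Halpern 2017) uses a somewhat different axiomatization; I have not had access to its full text, and make no claim about it. I do not treat the conversion of qualitative derivations into quantitative ones, which Halpern obtains by a direct induction.

The ingredients have a history. The closest relative of the lemma is the result of Friedman and Halpern (2001) that a normal qualitative plausibility structure for a countable language can be simulated in ε-semantics. Geometric weights go back to Adams (1975), and Lehmann and Magidor (1992) use both these and linearly ordered countermodels. The greedy listing is the familiar decomposition of a path-independent choice function into linear orders (Aizerman and Malishevski 1981). Building all the worlds of a Henkin model at once, as I do for Theorem 3.6, is a known technique in modal logic (see Gallin 1975).

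Section 2 fixes the definitions. Section 3 proves the lemma and applies it three times.

## 2 First-Order Conditional Logic

Fix a finite or countable vocabulary and variables $x_1,x_2,\ldots$. Let $\mathcal L^{fo}$ be the first-order language with equality over this vocabulary. The language $\mathcal L_C$ also allows the binary connective $\to$, arbitrarily nested. Material implication is written $\Rightarrow$, and $N\varphi$ abbreviates $\neg\varphi\to\mathit{false}$. The fragment $\mathcal L_C^0$ consists of the formulas $\forall\bar x(\varphi\to\psi)$ with $\varphi,\psi\in\mathcal L^{fo}$, where the tuple $\bar x$ may be empty.

A *PS structure* $M=(D,W,\pi,\mathcal P)$ has a domain $D$, a set $W$ of worlds, an interpretation $\pi(w)$ of the vocabulary on $D$ for each world $w$, and a sequence $\mathcal P=(\Pr_1,\Pr_2,\ldots)$ of probability measures on $W$. For measurable $A$ and $B$, define the *error*

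$$e_n(A,B)=\Pr\nolimits_n(A-B)/\Pr\nolimits_n(A),$$

with value 0 if $\Pr_n(A)=0$.

A valuation $V$ maps variables to $D$. Let $[\![\varphi]\!]_{M,V}$ be the set of worlds where $\varphi$ is true under $V$, in the semantics being considered. These sets are assumed to be measurable. (The measures of Lemma 3.2 have finite support, so they measure every set.) Atomic formulas, Boolean connectives, and quantifiers are evaluated as usual. A conditional $\varphi\to\psi$ is true at all worlds or at none, depending on the sequence $e_n([\![\varphi]\!]_{M,V},[\![\psi]\!]_{M,V})$:

- under $\models$, it is true iff this sequence tends to 0;
- under $\models^{sp}$, it is true iff this sequence is eventually at most $1/p(n)$, for every nonzero polynomial $p$ with nonnegative coefficients.

Throughout, $\Lambda$ is a set of first-order sentences, and $\mathcal{PS}(\Lambda)$ is the class of structures all of whose worlds satisfy $\Lambda$. A formula *holds in* $(M,V)$ if it is true at all worlds. It is *valid* if it holds in every $(M,V)$ with $M\in\mathcal{PS}(\Lambda)$. A sequent $\Delta\hookrightarrow\varphi$, where $\Delta$ may be infinite, is *valid* if $\varphi$ holds in every such $(M,V)$ in which all members of $\Delta$ hold. I write $\mathcal{PS}(\Lambda)\models\cdots$ and $\mathcal{PS}(\Lambda)\models^{sp}\cdots$ for the two kinds of validity.

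## 3 Axioms for Qualitative Reasoning

I first compare the two semantics directly. I then axiomatize the full language, and finally the universal fragment.

### 3.1 The KLM Properties and the Two Semantics

Call a relation $\leadsto$ on a Boolean algebra a *KLM relation* if $1\not\leadsto0$ and the following hold.

- **REF.** $a\leadsto a$.
- **RW.** If $a\leadsto b$ and $b\le c$, then $a\leadsto c$.
- **AND.** If $a\leadsto b$ and $a\leadsto c$, then $a\leadsto b\wedge c$.
- **OR.** If $a\leadsto c$ and $b\leadsto c$, then $a\vee b\leadsto c$.
- **CM.** If $a\leadsto b$ and $a\leadsto c$, then $a\wedge b\leadsto c$.

**Lemma 3.1:** *For every probability sequence, each of the two truth conditions for $\to$ defines a KLM relation on the measurable sets.*

**Proof:** We have $e_n(W,\emptyset)=1$ and $e_n(A,A)=0$, and enlarging $B$ does not increase $e_n(A,B)$. Moreover,

$$\begin{aligned}
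e_n(A\cap B,C)\le e_n(A,B\cap C)&\le e_n(A,B)+e_n(A,C),\\
e_n(A\cup B,C)&\le e_n(A,C)+e_n(B,C).
\end{aligned}$$

The first inequality holds because $\Pr_n(C\mid A\cap B)\ge\Pr_n(B\cap C\mid A)$ when $\Pr_n(A\cap B)>0$. The other two are union bounds. Both kinds of convergence are preserved under sums and under passing to smaller nonnegative sequences. ∎

The converse is the heart of the paper.

**Lemma 3.2:** *Let $\leadsto$ be a KLM relation on a countable Boolean algebra $\mathcal B$. Let $h:\mathcal B\to2^W$ be a Boolean homomorphism such that $h(a)\ne\emptyset$ whenever $a\not\leadsto0$. Then there is a sequence of finitely supported probability measures on $W$ such that*

- *if $a\leadsto b$, then $e_n(h(a),h(b))\le2^{-n}$ for all large $n$;*
- *if $a\not\leadsto b$, then $e_n(h(a),h(b))\ge1/2$ for infinitely many $n$.*

*Thus, under either semantics, the pair $(h(a),h(b))$ meets the truth condition for $\to$ iff $a\leadsto b$.*

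**Proof:** Enumerate $\mathcal B$. Also list the pairs with $a\not\leadsto b$ as $(a_1,b_1),(a_2,b_2),\ldots$, each pair occurring infinitely often. Fix $n$, and let $\mathcal B_n$ be the finite algebra generated by $a_n$, $b_n$, and the first $n$ elements of $\mathcal B$. It suffices to find a measure with error at most $2^{-n}$ on every pair $c\leadsto d$ in $\mathcal B_n$, and error at least $1/2$ on $(a_n,b_n)$.

View the elements of $\mathcal B_n$ as sets of atoms. Let $f(c)$ be the intersection of all $d\in\mathcal B_n$ with $c\leadsto d$. By REF, AND, and RW, we have $f(c)\subseteq c$, and $c\leadsto d$ iff $f(c)\subseteq d$. For $c\subseteq r$,

$$c\cap f(r)\subseteq f(c),\tag{1}$$

$$\text{if } f(r)\subseteq c,\text{ then } f(c)\subseteq f(r).\tag{2}$$

For (1), both $c$ and $r-c$ are related to $f(c)\cup(r-c)$, so $r$ is too, by OR. For (2), apply CM to $r\leadsto c$ and $r\leadsto f(r)$.

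Choose an atom $t\in f(a_n)-b_n$. Starting with $r=1$, repeatedly remove from $r$ an atom of $f(r)$, until $f(r)$ is empty. This can be done so that the first atom removed from $a_n$ is $t$. Indeed, as long as $a_n\subseteq r$, remove an atom of $f(r)-a_n$ if there is one. If there is none, then $t\in f(r)$ by (2), so remove $t$. After that, choose arbitrarily.

Let $s_1,\ldots,s_m$ be the atoms removed, in order. For each $c\in\mathcal B_n$,

$$\text{the first listed atom that lies in } c,\text{ if any, lies in } f(c).\tag{3}$$

This follows from (1), since $c\subseteq r$ just before that atom is removed. Taking $c=\{s_i\}$ shows that $s_i\not\leadsto0$, so we may choose $w_i\in h(s_i)$. Note that $w_i\in h(c)$ iff $s_i$ lies in $c$. Let $\Pr_n$ be the measure on $w_1,\ldots,w_m$ with $\Pr_n(w_i)$ proportional to $2^{-ni}$.

If $c$ contains no listed atom, then $\Pr_n(h(c))=0$. Otherwise, summing a geometric series shows that the world chosen for its first listed atom has probability at least $1-2^{-n}$ given $h(c)$. By (3), the error is therefore at most $2^{-n}$ whenever $c\leadsto d$. The first listed atom of $a_n$ is $t$, which is not in $b_n$, so the error on $(a_n,b_n)$ is at least $1-2^{-n}\ge1/2$. ∎

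**Theorem 3.3:** *Let $M=(D,W,\pi,\mathcal P)$ be a PS structure, and let $\models^*$ be either semantics. There is a PS structure $M'=(D',W',\pi',\mathcal P')$, with $D'\subseteq D$ countable, $W'\subseteq W$, and $\pi'$ the restriction of $\pi$, such that*

$$(M,V,w)\models^*\varphi\quad\text{iff}\quad(M',V,w)\models\varphi\quad\text{iff}\quad(M',V,w)\models^{sp}\varphi$$

*for all $\varphi\in\mathcal L_C$, all $w\in W'$, and all valuations $V$ into $D'$. If $D$ is countable, we can take $D'=D$ and $W'=W$. In general, $D'$ and $W'$ can be made to contain any given countable subsets of $D$ and $W$.*

**Proof:** Evaluate formulas in $M$ using $\models^*$. If $D$ is countable, keep $D$ and $W$. Otherwise, start with the given subsets, taken to be nonempty, and enlarge them in countably many rounds until the following hold for all $\varphi$ and all $V$ into $D'$:

- $D'$ is closed under the functions and constants of each world in $W'$;
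- if $\forall x\varphi$ fails under $V$ at a world in $W'$, it has a counterexample in $D'$;
- if $[\![\varphi]\!]_{M,V}$ is nonempty, it meets $W'$.

A formula depends on only finitely many values of $V$, so each round adds countably many objects.

In either case, the sets $[\![\varphi]\!]_{M,V}$ with $V$ into $D'$ form a countable algebra. (To combine two of them, rename their free variables apart.) Give it the KLM relation of Lemma 3.1, and put $h(A)=A\cap W'$. If $A\not\leadsto\emptyset$, then $A\neq\emptyset$ by REF, so $h(A)\ne\emptyset$. Let $\mathcal P'$ be given by Lemma 3.2.

By induction on $\varphi$, we have $[\![\varphi]\!]_{M',V}=h([\![\varphi]\!]_{M,V})$ for both semantics in $M'$. The atomic and quantifier cases hold by the choice of $D'$, the Boolean cases are immediate, and the case of $\to$ is the conclusion of Lemma 3.2. ∎

**Corollary 3.4:** *Over $\mathcal{PS}(\Lambda)$, the two semantics have the same valid formulas and the same valid sequents in $\mathcal L_C$.*

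**Proof:** Given a counterexample $(M,V,w)$ for one semantics, apply Theorem 3.3, keeping $w$ and the range of $V$. ∎

H3.1 is the case of Theorem 3.3 in which $D$ is countable and $\models^*$ is $\models$. If only that case is wanted, Halpern's idea of selecting measures from $\mathcal P$ can also be carried out in a few lines. List the countably many error sequences of conditionals under valuations as $e^1,e^2,\ldots$, each infinitely often, and let $\ell_i=\limsup_k e^i_k$. Put $\Pr'_n=\Pr_k$ for some $k$ such that

$$e^i_k\le\ell_i+2^{-n}\ \text{ for all } i\le n,\qquad\text{and}\qquad e^n_k\ge\ell_n/2.$$

The first condition holds for all large $k$ and the second for infinitely many. Errors that tended to 0 are now eventually at most $2^{-n}$, and the others still fail to tend to 0. The same induction on formulas finishes the argument.

### 3.2 Reasoning in the Full Language

Halpern's system $\mathrm{AX}_C^\Lambda$ has the following axioms and rules.

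- **Λ-AX.** All first-order consequences of $\Lambda$ in $\mathcal L^{fo}$.
- **C0.** All instances of propositional tautologies.
- **C1.** $\varphi\to\varphi$.
- **C2.** $((\varphi\to\psi)\wedge(\varphi\to\chi))\Rightarrow(\varphi\to(\psi\wedge\chi))$.
- **C3.** $((\varphi\to\chi)\wedge(\psi\to\chi))\Rightarrow((\varphi\vee\psi)\to\chi)$.
- **C4.** $((\varphi\to\psi)\wedge(\varphi\to\chi))\Rightarrow((\varphi\wedge\psi)\to\chi)$.
- **C5.** $(\theta\Rightarrow N\theta)\wedge(\neg\theta\Rightarrow N\neg\theta)$, for $\theta$ of the form $\varphi\to\psi$.
- **C6.** $\neg(\mathit{true}\to\mathit{false})$.
- **F1.** $\forall x\varphi\Rightarrow\varphi[x/t]$, where no variable of $t$ is captured, and $t$ is a variable if $\varphi$ contains $\to$.
- **F2.** $\forall x(\varphi\Rightarrow\psi)\Rightarrow(\forall x\varphi\Rightarrow\forall x\psi)$.
- **F3.** $\varphi\Rightarrow\forall x\varphi$, for $x$ not free in $\varphi$.
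- **F4.** $x=y\Rightarrow(\varphi\Rightarrow\varphi')$, where $\varphi$ is quantifier-free and $\varphi'$ has $y$ in place of some occurrences of $x$.
- **F5.** $x\ne y\Rightarrow N(x\ne y)$.
- **MP, Gen.** Modus ponens and universal generalization.
- **R1.** From $\varphi\Leftrightarrow\varphi'$ infer $(\varphi\to\psi)\Leftrightarrow(\varphi'\to\psi)$.
- **R2.** From $\psi\Rightarrow\psi'$ infer $(\varphi\to\psi)\Rightarrow(\varphi\to\psi')$.

These axioms do not fully express that all worlds share one domain.

**Example 3.5:** Let $\Lambda=\emptyset$, and let $\sigma$ be $\forall x\forall y(x=y)$. The formula $\sigma\Rightarrow N\sigma$ is valid under both semantics. To see that it is not provable, take first-order structures $\mathfrak A$ and $\mathfrak B$ with domains $\{0\}$ and $\{0,1\}$. In both, read $\varphi\to\psi$ as saying that $\varphi\Rightarrow\psi$ is true in $\mathfrak B$ under the current valuation. Then $N\varphi$ says that $\varphi$ is true in $\mathfrak B$.

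Call a formula *good* if it is true in each structure under every valuation into that structure. C1–C4 and C6 become propositional truths about $\mathfrak B$. C5 and F5 are good because conditionals and equalities between variables have the same value in both structures. The other axioms are good for the usual first-order reasons. MP and Gen preserve goodness, and so do R1 and R2, since a valuation into $\mathfrak A$ is also one into $\mathfrak B$. Hence every theorem is good. But $\sigma\Rightarrow N\sigma$ is false in $\mathfrak A$. The example applies equally to the axioms listed in the arXiv version of Friedman, Halpern, and Koller (2000). ∎

Call a formula *rigid* if it is built by Boolean connectives and quantifiers from conditionals, equalities between variables, *true*, and *false*. The repair is to extend C5 and F5 to all such formulas:

- **RIG.** $\theta\Rightarrow N\theta$, for rigid $\theta$.

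**Theorem 3.6:** *For $\varphi\in\mathcal L_C$, the following are equivalent:*

*(a) $\varphi$ is provable in $\mathrm{AX}_C^\Lambda+\mathrm{RIG}$;*

*(b) $\mathcal{PS}(\Lambda)\models\varphi$;*

*(c) $\mathcal{PS}(\Lambda)\models^{sp}\varphi$.*

**Proof:** Lemma 3.1 gives the soundness of C1–C4, C6, and R2 for both semantics. R1 is sound because a conditional depends only on the two sets of worlds involved. RIG, and hence C5 and F5, are sound because the truth of a rigid formula does not depend on the world. The rest is as in first-order logic.

Now suppose that $\varphi$ is not provable. I construct one structure that refutes it under both semantics. Write $\vdash$ for provability. C0, F1–F3, MP, and Gen give the usual quantifier rules for variables. With R1 and R2, they allow bound variables to be renamed, which I do as needed when substituting.

A *clash* for a list $(\alpha_0,\ldots,\alpha_k)$ of formulas is a list of rigid formulas $\theta_i$ such that $\vdash\alpha_i\Rightarrow\theta_i$ for all $i$ and $\vdash\neg(\theta_0\wedge\cdots\wedge\theta_k)$. The one-entry list $(\neg\varphi)$ has no clash. A list without a clash can be extended in three ways without creating one.

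1. *Given $i$ and $\chi$, replace $\alpha_i$ by a suitable one of $\alpha_i\wedge\chi$ and $\alpha_i\wedge\neg\chi$.* If these choices had clashes $(\theta_j)$ and $(\theta'_j)$, the original list would have the clash with $\theta_i\vee\theta_i'$ in position $i$ and $\theta_j\wedge\theta_j'$ elsewhere.

2. *If $\vdash\alpha_i\Rightarrow\exists x\chi$, replace $\alpha_i$ by $\alpha_i\wedge\chi[x/y]$, where $y$ occurs neither in the list nor in $\exists x\chi$.* A clash $(\theta_j)$ for the new list would give one for the old list, with $\exists y\,\theta_i$ in position $i$ and $\forall y\,\theta_j$ elsewhere.

3. *If $\vdash\alpha_0\Rightarrow\neg(\chi\to\mathit{false})$, append $\chi$.* Suppose that the new list has a clash whose last entry is $\theta$, so that $\vdash\chi\Rightarrow\theta$. By RIG and R1, $\neg\theta$ implies $\theta\to\mathit{false}$. This implies $\theta\to\chi$ by R2, then $(\theta\wedge\chi)\to\mathit{false}$ by C4, and then $\chi\to\mathit{false}$ by R1. Hence $\vdash\alpha_0\Rightarrow\theta$, and putting $\theta_0\wedge\theta$ in position 0 gives a clash for the old list.

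There are countably many instances of these steps. Starting from $(\neg\varphi)$, attempt each infinitely often, performing it whenever it applies. Let $W$ be the set of positions created. For $i\in W$, let $\Gamma_i$ consist of the formulas provably implied by entry $i$ at some stage.

An inconsistent entry would give a clash, as would two entries implying $\theta$ and $\neg\theta$ for a rigid $\theta$. So, by step 1, the $\Gamma_i$ are maximal consistent sets that agree on rigid formulas. By step 2, each existential formula in $\Gamma_i$ has a variable as a witness. By step 3, if $(\chi\to\mathit{false})\notin\Gamma_0$, then $\chi$ belongs to some $\Gamma_i$.

Let $D$ be the set of variables modulo the relation $(x=y)\in\Gamma_i$, which does not depend on $i$. Let $V$ send each variable to its class. Every term is equal in $\Gamma_i$ to a variable, so the usual Henkin construction gives an interpretation $\pi(i)$ on $D$ under which an atomic formula is true under $V$ iff it belongs to $\Gamma_i$.

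Let $\mathcal B$ be the algebra of formulas modulo provable equivalence. Put $[\chi]\leadsto[\psi]$ iff $(\chi\to\psi)\in\Gamma_0$. By R1, R2, C1–C4, and C6, this is a well-defined KLM relation. Apply Lemma 3.2 with $h([\chi])=\{i:\chi\in\Gamma_i\}$, and let $M$ be the resulting structure. Under either semantics,

$$[\![\chi]\!]_{M,V}=\{i:\chi\in\Gamma_i\},$$

by induction on the number of connectives and quantifiers in $\chi$. The quantifier case uses the witnesses, F1, and the fact that $V$ is onto. The case of $\to$ is Lemma 3.2. Since $\Lambda\subseteq\Gamma_i$ for all $i$ and $\neg\varphi\in\Gamma_0$, we have $M\in\mathcal{PS}(\Lambda)$, and $\varphi$ fails at world 0. ∎

### 3.3 Reasoning in the Universal Fragment

Now consider sequents with $\Delta\cup\{\varphi\}\subseteq\mathcal L_C^0\cup\mathcal L^{fo}$, and let $\Delta_{fo}=\Delta\cap\mathcal L^{fo}$. An *equality formula* is a first-order formula with no symbols from the vocabulary; Halpern calls these interpretation-independent. I identify formulas that differ only in the names of bound variables, which takes the place of his renaming rule. The other rules of $\mathbf P_\Lambda^+$ are as follows.

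- **Assumptions and Λ-AX⁺.** $\Delta\hookrightarrow\varphi$, if $\varphi\in\Delta$ or $\varphi$ is a first-order consequence of $\Lambda\cup\Delta_{fo}$.
- **KLM.** With $\Delta$ fixed: REF, AND, OR, and CM for $\to$; replacing the antecedent by an equivalent formula (LLE⁺); and replacing the consequent by a formula that it implies (RW⁺). Equivalence and implication are relative to $\Lambda\cup\Delta_{fo}$.
- **F1⁺.** From $\Delta\hookrightarrow\forall x\varphi$ infer $\Delta\hookrightarrow\varphi[x/z]$, for a variable $z$ not occurring in $\varphi$.
- **F3⁺.** From $\Delta\hookrightarrow\varphi$ infer $\Delta\hookrightarrow\forall x\varphi$, for $x$ not free in $\Delta$.
- **EQ.** From $\Delta\cup\{\sigma\}\hookrightarrow\varphi$ infer $\Delta\cup\{\exists x\sigma\}\hookrightarrow\varphi$, for $\sigma\in\mathcal L^{fo}$ and $x$ not free in $\Delta$ or $\varphi$.
- **II.** From $\Delta\cup\{\sigma_i\}\hookrightarrow\varphi$ for $i=1,2$, infer $\Delta\cup\{\sigma_1\vee\sigma_2\}\hookrightarrow\varphi$, for equality formulas $\sigma_1,\sigma_2$.

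The trouble with EQ is that the witness for $\exists x\sigma$ may vary with the world.

**Example 3.7:** Let $\Lambda=\emptyset$ and $\Delta=\{\forall y(\mathit{true}\to y\ne c)\}$, where $c$ is a constant. F1⁺ and RW⁺ derive $\mathit{true}\to\mathit{false}$ from $\Delta\cup\{x=c\}$. So EQ derives it from $\Delta\cup\{\exists x(x=c)\}$. Now take $D=W=\{1,2,\ldots\}$, let $c$ denote $n$ at world $n$, and concentrate $\Pr_n$ on world $n$. Under both semantics, these last premises hold and the conclusion fails. ∎

Let $\mathbf P_\Lambda^*$ be the system obtained by restricting EQ to equality formulas $\sigma$ and adding the following rules.

- **C6⁺.** From $\Delta\hookrightarrow(\mathit{true}\to\mathit{false})$ infer $\Delta\hookrightarrow\varphi$.
- **Weakening.** From $\Delta\hookrightarrow\varphi$ infer $\Delta\cup\Delta'\hookrightarrow\varphi$.
- **Cut.** From $\Delta\hookrightarrow\psi$ and $\Delta\cup\{\psi\}\hookrightarrow\varphi$ infer $\Delta\hookrightarrow\varphi$.

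Some rule like C6⁺ is needed: $\{\mathit{true}\to\mathit{false}\}\hookrightarrow\mathit{false}$ is valid, but the other rules derive only those first-order formulas that follow from $\Lambda\cup\Delta_{fo}$.

**Theorem 3.8:** *For $\Delta\cup\{\varphi\}\subseteq\mathcal L_C^0\cup\mathcal L^{fo}$, the following are equivalent:*

*(a) $\Delta\hookrightarrow\varphi$ is derivable in $\mathbf P_\Lambda^*$;*

*(b) $\mathcal{PS}(\Lambda)\models\Delta\hookrightarrow\varphi$;*

*(c) $\mathcal{PS}(\Lambda)\models^{sp}\Delta\hookrightarrow\varphi$.*

**Proof:** The KLM rules and C6⁺ are sound by Lemma 3.1. II and the restricted EQ are sound because the truth of an equality formula does not depend on the world. The other rules are immediate.

Suppose that $\Delta\hookrightarrow\varphi$ is not derivable. By induction on derivations, anything derivable from a set is derivable from a finite subset. The rules are also invariant under permutations of the variables. So replacing each $x_i$ by $x_{2i}$ affects neither derivability nor validity, and we may assume that infinitely many variables are unused. By F3⁺, applied with unused variables, we may also assume that $\varphi$ is first-order or has the form $\alpha\to\beta$. Let $X$ be the set of variables free in $\Delta\cup\{\varphi\}$; its complement is infinite.

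*The domain.* Call a set $E$ of equality formulas *safe* if $\Delta\cup E\hookrightarrow\varphi$ is not derivable. Choose $E_0$ maximal among the safe sets with free variables in $X$. By II and a cut on $\sigma\vee\neg\sigma$, it contains $\sigma$ or $\neg\sigma$ for every equality formula $\sigma$ with free variables in $X$. It is consistent, since otherwise REF, RW⁺, and C6⁺ would derive $\varphi$.

Take a countable set $D$ and an assignment $V:X\to D$ satisfying $E_0$. If $D$ is infinite, add countably infinitely many new elements to it; this does not change the truth of any equality formula. Extend $V$ to all variables so that each element of $D$ is the value of infinitely many variables.

Let $E$ be the set of equality formulas true in $(D,V)$. Then $E$ is safe. Otherwise, by finiteness and cut, $\varphi$ would be derivable from $\Delta\cup\{\sigma\}$ for a single conjunction $\sigma\in E$. By EQ, it would be derivable from $\Delta\cup\{\exists\bar y\,\sigma\}$, where $\bar y$ lists the free variables of $\sigma$ outside $X$. But $\exists\bar y\,\sigma\in E_0$, which is safe.

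*The worlds.* Put $\Sigma=\Lambda\cup\Delta_{fo}\cup E$. Let $W$ consist of all interpretations on $D$ that satisfy $\Sigma$ under $V$. I claim that every first-order $\chi$ consistent with $\Sigma$ is true under $V$ at some world.

Take a countable model of $\Sigma\cup\{\chi\}$, with domain $A$ and valuation $U$. Since it satisfies $E$, we have $|A|=|D|$, and $V(x)\mapsto U(x)$ is a well-defined injection $j:D\to A$. Let $D_0$ be the set of values under $V$ of the variables in $X$ and the free variables of $\chi$. The restriction of $j$ to $D_0$ extends to a bijection from $D$ to $A$. This is clear if $D$ is finite. If $D$ is infinite, then $D-D_0$ is infinite by construction, and hence so is $A-j(D_0)$. Pulling the model back along this bijection gives an interpretation that satisfies $\Lambda\cup\Delta_{fo}\cup\{\chi\}$ under $V$. It satisfies $E$ automatically, which proves the claim.

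*The measures.* Let $\mathcal B$ be the algebra of first-order formulas modulo equivalence given $\Sigma$. Put $[\alpha]\leadsto[\beta]$ iff $\alpha\to\beta$ is derivable from $\Delta\cup E$. This is a well-defined KLM relation, by the KLM rules, C6⁺, and the safety of $E$. Let $h([\alpha])$ be the set of worlds satisfying $\alpha$ under $V$. By REF and the claim, Lemma 3.2 applies. We obtain $M\in\mathcal{PS}(\Lambda)$ such that, under either semantics and for all first-order $\alpha$ and $\beta$, the conditional $\alpha\to\beta$ holds in $(M,V)$ iff it is derivable from $\Delta\cup E$.

The formulas in $\Delta_{fo}$ hold by the choice of $W$. Each $\forall\bar x(\alpha\to\beta)$ in $\Delta$ holds as well: every tuple from $D$ is the value of a tuple of distinct variables not occurring in that formula, and F1⁺ derives the corresponding instance. Finally, $\varphi$ does not hold. If it is a conditional, this is because $E$ is safe. If it is first-order, then $\neg\varphi$ is consistent with $\Sigma$, by safety and Λ-AX⁺, so it is true at some world. ∎
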